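\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,latexsym,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assp}[theorem]{Assumption}
\newtheorem{expl}[theorem]{Example}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\VV}{\mathbb V}

\title{\bf The Critical Delay for Lower-Expectation Stability of a Class of Stochastic Differential Delay Equations Driven by $G$-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The delay-dependent criterion of Fei, Fei, Mao and Yan for highly nonlinear stochastic differential delay equations driven by $G$-Brownian motion ($G$-SDDEs) bounds the lower expectation of the solution when the delay is small. In this paper we ask how large the delay can be. We study scalar equations with superlinear damping, additive noise of square integrable intensity, and negative feedback with constant delay $\tau$, whose gain ranges over $[\underline k,R\underline k]$ because the volatility is uncertain. There is a critical value $\Lambda(R)$ of $\underline k\tau$. Above it stability fails. Below it stability holds, globally for the linear equation, and for the nonlinear one with small data and with capacity tending to one as the noise vanishes. We prove that
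$$\Lambda(R)=\log R-\log\log R-1+o(1)\qquad(R\to\infty),$$
and that the nonlinear equation is globally stable up to an explicit bound with the same expansion. For the linear equation with nonzero noise, deterministic volatilities stabilize only up to $\pi/2$, whereas $\Lambda(R)>\pi/2$ for every $R>1$.

\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 34K20, 93E15.
\end{abstract}

\section{Introduction}

Peng's $G$-expectation \cite{Peng} is the supremum of the linear expectations over a family of priors, under which the volatility of the noise is an arbitrary adapted process with values in a given interval \cite{DHP,DNS}. The infimum over the same family is the lower expectation $\cE$. A bound on the upper expectation says that every volatility scenario behaves well. A bound on the lower expectation says that some scenario does.

The stability of $G$-SDDEs has been studied by Fei {\sl et al.} \cite{FFY}, Yao and Zong \cite{YZ} and Caraballo {\sl et al.} \cite{CEH}, who give sufficient conditions, and by Deng {\sl et al.} \cite{DFFM} and Lu \cite{Lu}, who relate it to the stability of numerical schemes. For delay-dependent criteria under a single probability, see Xu and Mao \cite{XM}. Our starting point is the paper of Fei, Fei, Mao and Yan \cite{FFMY} on highly nonlinear equations with additive noise. Under Lyapunov conditions and for small delays, its conclusions include
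\begin{equation}\label{concl}
\cE\int_0^\infty|X(t)|^p\,dt<\infty\qquad\mbox{and}\qquad \VV\Big(\lim_{t\to\infty}X(t)=0\Big)=1,
\end{equation}
where $\VV$ is the upper capacity. Both concern the most favourable scenario. For a large delay, that paper simulates the lower expectation by sampling constant volatilities, and observes instability. It seems not to have been asked at which delay (\ref{concl}) really breaks down, or whether constant volatilities can detect it.

To see what is at stake, move the delayed term in the example of \cite{FFMY} from $dt$ to $d\langle B\rangle$:
\begin{equation}\label{ex}
dX(t)=-X^3(t)\,dt-X(t-\tau)\,d\langle B\rangle(t)+\tfrac12e^{-t}dB(t).
\end{equation}
Let $\tau=2$ and let the volatility range over $[1,8]$. We shall see that (\ref{ex}) is unstable for each constant volatility, and yet satisfies (\ref{concl}) for all initial data and all $p\ge2$.

Behind this example is the equation $x'(t)=-k(t)x(t-\tau)$ with $0<\underline k\le k(t)\le\bar k$. For constant $k$ it is stable exactly when $k\tau<\pi/2$ \cite{HVL}. The $3/2$ theorem of Myshkis and its refinements concern the least favourable gain; see Stavroulakis and Braverman \cite{SB}. We need the most favourable one. Act-and-wait control \cite{Ins} overcomes long delays by switching the gain off, which is not allowed here. For switched systems in finite dimension it is known that feedback can do better than open-loop switching; see Stanford and Urbano \cite{SU} and Jungers and Mason \cite{JM}. Mallet-Paret and Nussbaum \cite{MPN} bound the Floquet multipliers from below when $k$ is periodic and bounded away from zero. We know of no earlier estimate of the largest delay that a state-dependent gain in $[\underline k,\bar k]$ can stabilize.

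Put $R=\bar k/\underline k$ and $a=\underline k\tau$. For the scalar equation (\ref{sdde}) below, under Assumption \ref{A}, we obtain the following results.

(i). There is a critical value $\Lambda(R)$. For $a>\Lambda(R)$ both statements in (\ref{concl}) fail for all initial data without zeros. For $a<\Lambda(R)$ they hold for the linear equation with $p\ge2$, and a local version of the second holds for the nonlinear equation (Theorem \ref{T1}).

(ii). The nonlinear equation satisfies (\ref{concl}) for all initial data and $p\ge2$ if $R>(1+a)(1+e^{1+a})$ (Theorem \ref{T2}). As $a\to\infty$, this bound on $R$ is optimal up to a factor $1+o(1)$. This determines $\Lambda(R)$ with an error tending to zero (Theorem \ref{T3}).

(iii). For the linear equation with nonzero noise, a deterministic volatility can stabilize if and only if $a<\pi/2$. However, $\Lambda(R)>\pi/2$ whenever $R>1$ (Propositions \ref{P1} and \ref{P2}).

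A criterion that implies stability under every prior cannot go beyond $\bar k\tau=\pi/2$. For large $R$ the critical delay exceeds this barrier by a factor asymptotic to $(2/\pi)R\log R$.

Section 2 fixes the notation and collects estimates on slowly oscillating solutions. Section 3 contains the results and their proofs. Section 4 returns to the example, and Section 5 states what is left open.

\section{Notations and Preliminaries}

Let $B$ be the canonical process on the space of continuous real paths starting at $0$, and let $0<\underline\sigma\le\bar\sigma<\infty$. Let $\cP$ be the set of laws under which $B$ is a martingale with $\underline\sigma^2dt\le d\langle B\rangle\le\bar\sigma^2dt$. The $G$-expectation equals $\sup_{P\in\cP}E^P$ on its domain \cite{DHP,DNS}. For nonnegative random variables and for events we put
$$\cE\xi=\inf_{P\in\cP}E^P\xi,\qquad \VV(A)=\sup_{P\in\cP}P(A).$$
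Let $W$ be a standard Brownian motion. For deterministic $h\in L^2(\mathbb R_+)$ and $\e>0$, the Dambis--Dubins--Schwarz theorem gives
\begin{equation}\label{ball}
\inf_{P\in\cP}P\Big(\sup_{t\ge0}\Big|\int_0^th\,dB\Big|\le\e\Big)\ge \mathrm{Prob}\Big(\sup_{s\le\bar\sigma^2\|h\|_2^2}|W(s)|\le\e\Big).
\end{equation}
The right side is positive, and it tends to $1$ as $\|h\|_2\to0$.

Let $\cC=C([-1,0];\mathbb R)$ with the supremum norm, and write $x_t=x(t+\cdot)\in\cC$. Given $0<a\le b$, a {\it gain} is a Borel function $k$ with values in $[a,b]$. Differential equations and inequalities are understood almost everywhere.

\begin{lemma}\label{Gr}
Let $k$ be a gain, let $c\ge0$ be measurable and locally bounded, and let $N$ be continuous with $N(0)=0$. If $y$ is continuous and
$$y(t)=y(0)-\int_0^t[c(s)y(s)+k(s)y(s-1)]\,ds+N(t),\qquad t\ge0,$$
then $\sup_{[-1,T]}|y|\le e^{bT}\big(\|y_0\|+2\sup_{[0,T]}|N|\big)$.
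\end{lemma}

\pf Use variation of constants with the kernel $\exp(-\int_s^tc)\le1$. The forcing contributes $N(t)-\int_0^tc(s)\exp(-\int_s^tc)N(s)\,ds$, whose modulus is at most $2\sup|N|$. Gronwall's inequality gives the claim. \epf

In the rest of this section $a\ge3/2$, and we consider
\begin{equation}\label{lin}
x'(t)=-k(t)x(t-1).
\end{equation}

\begin{lemma}\label{zero}
If $x_0$ has no zero, then $x$ has a first zero $z\le1+1/a$, and $|x(z+1)|\ge\min|x_0|/36$. The first assertion also holds if $x_0$ vanishes only at $-1$.
\end{lemma}

\pf Suppose $x(0)>0$. Then $x$ decreases until its first zero. If $x>0$ on $[0,1+u]$ with $u\le1$, then $x(1)>x(1)-x(1+u)\ge au\,x(1)$. Hence $z\le1+1/a\le5/3$. Let $t\in[z-1,z-\frac56]$. If $t\le0$ then $x(t)\ge\min x_0$. Otherwise $t\le\frac56$, and $x(t)\ge x(t)-x(t+\frac16)\ge\min x_0/6$. It remains to use $|x(z+1)|\ge\int_{z-1}^zx$. \epf

\begin{defn}
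A solution of (\ref{lin}), with any gain, is called slow if $x(0)=0$ and $x\ne0$ on $[-1,0)$.
\end{defn}

By Lemma \ref{zero}, a slow solution has zeros $0=z_0<z_1<\cdots$ with $z_{n+1}-z_n=1+\e_n$ and $0<\e_n\le1+1/a$. Each $x(z_n+\cdot)$ is again slow. The $n$th {\it hump}
$$w_n(s)=|x(z_n+s)|,\qquad 0\le s\le1+\e_n,$$
increases strictly to its peak $M_n=w_n(1)$ and then decreases strictly. Omitting the argument of $k$, we have
\begin{align}
w_n(1+u)&=M_n-\int_0^ukw_n=\int_u^{\e_n}kw_n, &&0\le u\le\e_n,\label{fall}\\
w_{n+1}'(s)&=k\,w_n(\e_n+s), &&0\le s\le1.\label{rise}
\end{align}

\begin{lemma}\label{shape}
Put $\kappa_0=1/(16b^3)$, $\kappa_1=\kappa_0/(4b^2)$ and $t_n=z_n+1+1/(2b)$. For a slow solution and $n\ge0$, we have $\kappa_0M_n\le M_{n+1}\le bM_n$ and
\begin{equation}\label{tail}
w_n(1+\e_n-v)\ge\frac{vM_n}{8b^2},\qquad0\le v\le1.
\end{equation}
For $n\ge1$ we also have $\|x_{t_n}\|=M_n$, $\min|x_{t_n}|\ge\kappa_1M_n$ and
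\begin{equation}\label{incr}
w_n(t)-w_n(s)\ge\kappa_0(t-s)^2M_n,\qquad0\le s\le t\le1.
\end{equation}
\end{lemma}

\pf Drop the index $n$. By (\ref{fall}), $M\le b\int_0^\e w$, so $\e\ge1/b$. We claim that $w(\e)\ge M/(2b)$. This is clear if $\e\le1$. If $1<\e\le5/3$, then $\int_0^{\e-1}w\le2\int_{\e-1}^1w$ by monotonicity. Hence $M\le3b\int_{\e-1}^\e w\le(3b/a)w(\e)$ by (\ref{fall}), which proves the claim.

Put $u_0=\e-1/(2b)<2$. Since $\int_0^{u_0}w\ge M/(2b)$, we have $w\ge M/(4b)$ somewhere in $[0,u_0]$, and by unimodality on all of $[u_0,\e]$. Now (\ref{fall}) gives $w(1+\e-v)\ge vM/(4b)$ for $v\le1/(2b)$. By unimodality again, $w(1+\e-v)\ge M/(8b^2)$ for $1/(2b)\le v\le1$. This proves (\ref{tail}).

From (\ref{rise}) and (\ref{tail}) we get $M_{n+1}\le bM_n$ and $w_{n+1}(t)-w_{n+1}(s)\ge(t-s)^2M_n/(16b^2)$. These give (\ref{incr}) and the lower bound on $M_{n+1}$. Finally, $w_n(1/(2b))\ge\kappa_1M_n$ by (\ref{incr}), and $w_n(1+1/(2b))\ge M_n/2$ by (\ref{fall}). \epf

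\section{The Critical Delay of $G$-SDDEs}

Consider the scalar $G$-SDDE
\begin{equation}\label{sdde}
dX(t)=-[F(X(t))+\alpha X(t-\tau)]\,dt-\beta X(t-\tau)\,d\langle B\rangle(t)+h(t)\,dB(t)
\end{equation}
with $\tau>0$ and nonrandom initial data $\eta\in C([-\tau,0];\mathbb R)$.

\begin{assp}\label{A}
The function $F$ is odd and locally Lipschitz, and $F(x)/x$ is nondecreasing on $(0,\infty)$ with limit $0$ at $0$. The function $h$ is deterministic, continuous and in $L^2(\mathbb R_+)$. Moreover, $\beta\ge0$ and $\underline k:=\alpha+\beta\underline\sigma^2>0$.
\end{assp}

This assumption is in force from now on. It allows $F=0$ and $F(x)=x^3$, and it puts no upper bound on the growth of $F$. Set
$$\bar k=\alpha+\beta\bar\sigma^2,\qquad R=\bar k/\underline k,\qquad a=\underline k\tau,\qquad b=Ra.$$
Brownian scaling preserves Assumption \ref{A}, $a$, $b$ and $\|h\|_2$, so in the proofs we take $\tau=1$. Under each prior the equation then reads
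\begin{equation}\label{path}
X(t)=X(0)-\int_0^t[F(X(s))+k(s)X(s-1)]\,ds+N(t),
\end{equation}
where $k=\alpha+\beta\,d\langle B\rangle/dt$ is a random gain and $N=\int_0^\cdot h\,dB$. It is solved path by path by the method of steps, and Lemma \ref{Gr} with $c=F(X)/X$ excludes explosion. Here and below $0/0=0$. As $F$ is nondecreasing, Lemma \ref{Gr} also applies to the difference of two solutions with the same gain.

\begin{defn}
Equation (\ref{sdde}) is $\cE$-stable if for every $\eta$ there is a $P\in\cP$ such that $E^P\int_0^\infty|X(t)|^pdt<\infty$ for all $p\ge2$ and $X(t)\to0$ $P$-a.s.
\end{defn}

This implies (\ref{concl}) for $p\ge2$. We shall deduce it from the following deterministic property.

\medskip
\noindent{\bf(S)} {\it There is a $T>0$ such that for every $\phi\in\cC$ some gain makes the solution of $x'(t)=-F(x(t))-k(t)x(t-1)$, $x_0=\phi$, satisfy $\|x_T\|\le\frac14\|\phi\|$.}
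\medskip

For $a\ge3/2$, let $m_n(a,b)$ be the infimum of $M_n/M_0$ over all slow solutions. Clearly $m_{n+j}\ge m_nm_j$. We call $(a,b)$ {\it expanding} if $m_n>1$ for some $n$; in that case $\sup_nm_n=\infty$. Define
\begin{equation}\label{Lam}
\Lambda(R)=\sup\{a\ge3/2:\ (a,Ra)\mbox{ is not expanding}\}.
\end{equation}
The function $\Lambda$ is nondecreasing. It is at least $\pi/2$, because $\sin(\pi t/2)$ is a slow solution for $k=\pi/2$.

The definition involves only the best slow solution. The first lemma shows that its gain stabilizes all initial data, if we wait for the right moment to apply it. A planar instance of such waiting is the example of \cite{SU}, as presented in \cite[Example 1]{JM}.

\begin{lemma}\label{transfer}
If $a\ge3/2$ and $\inf_nm_n(a,b)=0$, then (S) holds for $F=0$.
\end{lemma}

\pf By Lemma \ref{shape} we can choose a slow solution $x^*$, with gain $k^*$, and an $n\ge2$ such that $M_n/(\kappa_1M_1)\le e^{-3b}/4$. Put $z=z_{n+1}$. For $\psi\in\cC$, let $U\psi$ be the solution with gain $k^*$ whose segment at time $t_1$ is $\psi$. Then $\ell(\psi)=(U\psi)(z)$ is a bounded linear functional.

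Suppose that $\ell(\psi)=0$. If $|\lambda|\,\|\psi\|<\kappa_1M_1$, the solution $x^*+\lambda U\psi$ starts from a segment without zeros, so its zeros are more than one unit apart. It vanishes at $z$, and hence nowhere in $[z-1,z)$. Since this holds for all such $\lambda$, we have $|U\psi|\le\|\psi\|\,|x^*|/(\kappa_1M_1)$ on that interval. Therefore
\begin{equation}\label{hyper}
\ell(\psi)=0\quad\Longrightarrow\quad\|(U\psi)_z\|\le\tfrac14e^{-3b}\|\psi\|.
\end{equation}

Given $\phi$, let $y$ be the solution with constant gain $a$ and $y_0=\phi$. For $s\ge1$ we have $y_s=y_1-a\int_0^{s-1}y_r\,dr$ in $\cC$. Thus $s\mapsto\ell(y_s)$ solves (\ref{lin}) with gain $a$ for $s\ge1$, and by Lemma \ref{zero} it vanishes at some $s\in[0,3]$. Use the gain $a$ for time $s$, then $k^*(t_1+\cdot)$ for time $z-t_1$, and then $a$ for time $3-s$. By (\ref{hyper}) and Lemma \ref{Gr}, (S) holds with $T=3+z-t_1$. \epf

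Next we show that shortening the delay strictly improves the best rate. The proof adapts the trajectory-crossing argument of Kaplan and Yorke \cite{KY}.

\begin{lemma}\label{mono}
Let $0<\theta<1$ and $\theta a\ge3/2$. There are $q\in(0,1)$ and $C>0$ such that $m_{n-1}(\theta a,\theta b)\le Cq^nm_n(a,b)$ for all $n\ge1$.
\end{lemma}

\pf After rescaling time, $m_n(\theta a,\theta b)$ refers to the equation with delay $\theta$ and gains in $[a,b]$. Given a slow solution $x$ with delay $1$, we construct a slow solution $\tilde x$ with delay $\theta$. We mark its data by a tilde and number its humps from $1$. Say that $\tilde x$ {\it lags} $x$ on hump $n$ if $\tilde M_n\le M_n$ and if $\tilde w_n$ takes at least as long as $w_n$ to rise between any two levels in $[0,\tilde M_n]$.

To start, put $\chi(s)=s-s^2/(2\theta)$ and
$$\tilde x(s-\theta)=\chi'(s)\,x(z_1-1+\chi(s)),\qquad \tilde x(s)=x(z_1+\chi(s)),\qquad0\le s\le\theta.$$
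This is the beginning of a slow solution with delay $\theta$. It lags $x$ on hump $1$, and $\tilde M_1=w_1(\theta/2)\ge\kappa_0^2\theta^2M_0/4$.

Let $\nu=\kappa_0(1-\theta)^2/2$, and fix $q$ with $0<1/q-1<\kappa_0(\nu/b)^2$. We claim that if $\tilde x$ lags $x/q$ on hump $n\ge1$, then it can be continued beyond its $n$th peak so as to lag $x$ on hump $n+1$. Applied to $qx,q^2x,\dots$, the claim gives $\tilde M_n\le q^{n-1}M_n$, which proves the lemma.

To prove the claim we parametrize the hump by area. Define $H$ by $H(\int_0^sw_n)=w_n(s)$, and let $I_1$ and $I_2$ be the areas at the peak and at the end. Put $H=0$ beyond $I_2$. We may assume that $x$ increases from $-M_n$ to $M_{n+1}$ between these two peaks. On this leg,
$$x(z_n+1+s)=\Xi\Big(\int_0^sw_n\Big),$$
where $\Xi(0)=-M_n$ and $\Xi$ is Lipschitz with slopes in $[a,b]$. Extend $\Xi$ beyond $I_2$ with slope $a$.

The hypothesis and (\ref{incr}) give $\tilde M_n\le w_n(\theta)/q\le(1-\nu)M_n$. So the number $\Delta$ defined by $\Xi(\Delta)=-\tilde M_n$ satisfies $\nu M_n/b\le\Delta<I_2$. Continue $\tilde x$ up to its next peak by
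$$\tilde x(\tilde z_n+\theta+s)=\Xi\Big(\Delta+\int_0^s\tilde w_n\Big).$$
This defines, by steps, a solution with a gain in $[a,b]$. Define $\tilde H$ and $\tilde I_2$ from $\tilde w_n$ as above. The times that $\tilde x$ and $x$ need to pass from the level $\Xi(\Delta+I')$ to the level $\Xi(\Delta+I'')$ are
\begin{equation}\label{times}
\int_{I'}^{I''}\frac{dI}{\tilde H(I)}\qquad\mbox{and}\qquad\int_{I'}^{I''}\frac{dI}{H(I+\Delta)}.
\end{equation}
It is therefore enough to show that
\begin{equation}\label{inside}
\tilde H(I)<H(I+\Delta),\qquad0\le I\le\tilde I_2,
\end{equation}
which also gives $\tilde I_2+\Delta<I_2$ and hence $\tilde M_{n+1}<M_{n+1}$.

Inequality (\ref{inside}) holds at $I=0$. By the hypothesis, $\tilde w_n$ collects at least as much area as $w_n/q$ before reaching a given level, so $\tilde H(I)\le H(I)/q$ for $I\le I_1$. Moreover, $w_n$ needs time at least $\nu/b$ to collect the area $\Delta$. So for $I+\Delta\le I_1$, (\ref{incr}) gives
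$$H(I+\Delta)\ge H(I)+\kappa_0(\nu/b)^2M_n>H(I)/q\ge\tilde H(I).$$
Suppose that (\ref{inside}) first fails at $I$, where both sides equal $v$. Then $I_1<I+\Delta\le I_2$. Put $\xi=\Xi(\Delta+I)$. One time unit before $x$ reaches $\xi$, it is already on its increasing leg, at the level $-v$. Thus $x$ takes time $1$ to pass from $-v$ to $\xi$. Since $v\le\tilde M_n$, the leg of $\tilde x$ also passes from $-v$ to $\xi$, and by (\ref{times}) this takes time at least $1$. But $\theta$ time units before $\tilde x$ reaches $\xi$, it is at the level $-v$, either on this leg or before the leg begins. So the passage takes time at most $\theta<1$, a contradiction. \epf

\begin{theorem}\label{T1}
Let Assumption \ref{A} hold.

\noindent(i) If $\underline k\tau<\Lambda(R)$ and $F=0$, then (\ref{sdde}) is $\cE$-stable.

\noindent(ii) If $\underline k\tau<\Lambda(R)$, then there is an $r_0>0$, independent of $h$, such that for $\|\eta\|\le r_0$ we have $\VV(X(t)\to0)\to1$ as $\|h\|_2\to0$.

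\noindent(iii) If $\underline k\tau>\Lambda(R)$ and $\eta$ has no zero, then
$$\cE\int_0^\infty|X(t)|^pdt=\infty\quad\mbox{for all }p>0,\qquad\VV(X(t)\to0)<1.$$
Moreover, $\VV(X(t)\to0)\to0$ as $\|h\|_2\to0$.
\end{theorem}

\pf {\it Step 1: for any $F$, (S) implies $\cE$-stability.} Let $(\phi_j)$ be a dense sequence in $\cC$ containing $0$, and let $k_j$ be the gains given by (S). For $\phi\in\cC$, let $j(\phi)$ be the first index with $\|\phi-\phi_j\|\le e^{-bT}\|\phi\|/8$. This is a Borel function of $\phi$.

On the probability space of $W$ we construct $X$ recursively. On $[nT,(n+1)T)$ put $k(t)=k_{j(X_{nT})}(t-nT)$, and take $\sigma_t\in[\underline\sigma,\bar\sigma]$ with $\alpha+\beta\sigma_t^2=k(t)$; if $\beta=0$, take $\sigma_t=\underline\sigma$. Solve (\ref{path}) with $dN=h\sigma\,dW$. The law $P$ of $\int_0^\cdot\sigma\,dW$ belongs to $\cP$, and under $P$ the solution of (\ref{sdde}) has the law of this $X$. With $\xi_n=\sup_{nT\le t\le(n+1)T}|N(t)-N(nT)|$, Lemma \ref{Gr} gives
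\begin{align}
\|X_{(n+1)T}\|&\le\tfrac12\|X_{nT}\|+2e^{bT}\xi_n,\label{rec}\\
\sup_{nT\le t\le(n+1)T}|X(t)|&\le e^{bT}(\|X_{nT}\|+2\xi_n).\label{block}
\end{align}
For $p\ge2$, the Burkholder--Davis--Gundy inequality and $h\in L^2$ give $\sum_nE^P\xi_n^p<\infty$. By (\ref{rec}), $\sum_nE^P\|X_{nT}\|^p<\infty$. So the $p$th moments of the left side of (\ref{block}) are summable, which proves $\cE$-stability.

{\it Step 2: proof of (i) and (ii).} If $a<\pi/2$, the constant gain $a$ gives (S) for $F=0$. If $\pi/2\le a<\Lambda(R)$, there is an $a'>a$ with $m_n(a',Ra')\le1$ for all $n$. Then Lemmas \ref{mono} and \ref{transfer} give (S) for $F=0$. This proves (i).

For (ii), use the gains of the linear equation in the construction of Step 1, and regard $-\int F(X)\,ds$ as part of the forcing. Since $F(x)=o(x)$ at $0$, (\ref{rec}) and (\ref{block}) show that there is an $r_0>0$ with
$$\|X_{(n+1)T}\|\le\tfrac34\|X_{nT}\|+3e^{bT}\xi_n\qquad\mbox{if }\ \|X_{nT}\|\vee\xi_n\le r_0.$$
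On the event $\{\sup|N|\le r_0e^{-bT}/24\}$ this applies for all $n$, by induction. As $\xi_n\to0$ a.s., we have $X(t)\to0$ a.s. on that event. Now apply (\ref{ball}).

{\it Step 3: proof of (iii).} Here $(a,b)$ is expanding. We shall find $\e,\vartheta,r>0$ with the following property. For every gain and every forcing with $\sup|N|\le\e$, the solution of (\ref{path}) satisfies $|X|\ge\vartheta r$ on infinitely many disjoint unit intervals. By (\ref{ball}), this implies all the assertions.

First, if $\sup|N|\le1$, then $c=F(X)/X$ is bounded by a constant $C$ independent of $k$ and $N$. This is clear if $F(x)/x$ is bounded. Otherwise choose $L>\|\eta\|+2$ with $F(L-2)>b(L+1)$. Until $|X-N|$ reaches $L$, it decreases whenever it exceeds $L-1$. So it never reaches $L$, and $|X|\le L+1$.

Let $\kappa_0,\kappa_1$ be the constants of Lemma \ref{shape} for $(a,be^C)$; they also serve for $(a,b)$. Put
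$$\vartheta=\min\{\kappa_1e^{-C}/4,\ \min|\eta|/\|\eta\|\},\qquad\kappa_2=e^{-6C}\kappa_0\vartheta/36.$$
Choose $n\ge1$ with $m_n\vartheta/36\ge2$, and put $T=3n+3$. Choose $r_1>0$ such that $2e^{bT}TF(2e^{bT}u)\le\vartheta u$ for $0\le u\le r_1$. Finally, put $r=\min\{\|\eta\|,\kappa_2r_1/2\}$ and $\e=\min\{1,\vartheta re^{-bT}/4\}$.

Call a time $s$ {\it good} if $\|X_s\|\ge r$ and $\min|X_s|\ge\vartheta\|X_s\|$. The time $0$ is good. Given a good $s$, we find a time $t\in[s+2,s+T]$ and a function $x$ such that
\begin{equation}\label{good}
\|x_t\|\ge2r,\qquad\min|x_t|\ge4\vartheta\|x_t\|,\qquad\|X_t-x_t\|\le\vartheta\|x_t\|.
\end{equation}
Then $t$ is good, and the required property follows by induction.

If $\|X_s\|\ge r_1$, let $x$ solve $x'(t)=-c(t)x(t)-k(t)x(t-1)$ with $x_s=X_s$. The function $x(t)\exp\int_s^{t\vee s}c$ solves (\ref{lin}) with a gain in $[a,be^C]$, and it is slow from its first zero on. Let $t$ be its time $t_1$, so that $t\le s+6$. Lemmas \ref{zero} and \ref{shape} give $\|x_t\|\ge\kappa_2\|X_s\|$ and $\min|x_t|\ge\kappa_1e^{-C}\|x_t\|$. Lemma \ref{Gr} gives $\|X_t-x_t\|\le4e^{bT}\e\le\vartheta r$. Hence (\ref{good}) holds.

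If $\|X_s\|<r_1$, let $x$ solve (\ref{lin}) with $x_s=X_s$, and let $t$ be its time $t_n$. Then $\|x_t\|\ge m_n\vartheta\|X_s\|/36\ge2\|X_s\|$ and $\min|x_t|\ge\kappa_1\|x_t\|$. By Lemma \ref{Gr}, $|X|\le2e^{bT}\|X_s\|$ on $[s,s+T]$. A second application gives
$$\|X_t-x_t\|\le2e^{bT}\big[2\e+TF(2e^{bT}\|X_s\|)\big]\le2\vartheta\|X_s\|.$$
Again (\ref{good}) holds. \epf

We turn to global stability of the highly nonlinear equation. The obvious rule is to use the high gain exactly when the delayed term pushes the state towards zero. The rule below keeps the high gain a little longer, until the state has overshot zero by a prescribed amount.

\begin{theorem}\label{T2}
Let Assumption \ref{A} hold, and let $a=\underline k\tau$. If
\begin{equation}\label{suff}
R>(1+a)(1+e^{1+a}),
\end{equation}
then (\ref{sdde}) is $\cE$-stable.
\end{theorem}

\pf By Step 1 above, it suffices to prove (S). Put $\rho=1+1/a$. Condition (\ref{suff}) says that $\rho\,[1-(1+e^{1+a})/R]>1$. Hence there are $\nu\in(1/R,1)$ and $L>e^{1+a}$ such that the increasing function
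$$\Psi(v)=\max\{v,\ 1-\nu+\nu v\}$$
satisfies $\rho\Psi(-L)>1$. For $\gamma>0$ put $\lambda=e^\gamma$ and $\mu=\gamma+\lambda a\rho$. Fix $\gamma$ so small that
\begin{equation}\label{gam}
\lambda e^\mu<L,\qquad\lambda<\rho\Psi(-L),\qquad\gamma L\le a,\qquad\gamma\le a(R\nu-1).
\end{equation}
Let $K:\mathbb R\to[a,b]$ be Lipschitz, equal to $b$ on $(-\infty,1]$ and to $a$ on $[\lambda,\infty)$. For $\phi\ne0$ write
$$u(t)=\frac{e^{\gamma t}x(t)}{\|\phi\|},\qquad y(t)=|u(t-1)|,\qquad v(t)=-u(t)\,\mathrm{sgn}\,u(t-1),$$
and use the gain $k(t)=K(v(t))$. On each unit interval the resulting equation is an ordinary differential equation, measurable in $t$ and locally Lipschitz in the state. So it has a unique global solution. With $c=F(x)/x$,
$$u'(t)=(\gamma-c(t))u(t)-\lambda k(t)u(t-1),\qquad|u|\le1\mbox{ on }[-1,0].$$
We show that $|u|<L$ at all times, which gives (S). Suppose instead that $|u|$ first reaches $L$ at $T_0$, and work on $[0,T_0]$.

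Put $Z=y-\rho\Psi(v)$. We first observe that
\begin{equation}\label{growth}
|u|'\le(\mu-c)|u|\qquad\mbox{wherever }Z\le0\mbox{ and }|u|>\lambda.
\end{equation}
This is clear if $u(t)u(t-1)\ge0$. Otherwise $v=|u|>\lambda$, so $k=a$ and $y\le\rho|u|$, and (\ref{growth}) follows.

Next we prove that $Z\le0$, by induction over unit intervals. By (\ref{gam}), $Z<0$ wherever $y\le\lambda$. This covers $t\le1$, and it shows that $Z^+$ is continuous. Consider an interval on which $Z>0$, and suppose that $Z\le0$ one time unit earlier. On this interval $y>\lambda$, so $u(t-1)$ has constant sign, and (\ref{growth}) gives
$$Z'\le(\mu-c(t-1))\,y-\rho\Psi'(v)\big[(\gamma-c(t))v+\lambda ky\big].$$
We may take $\Psi'(1)=1$, since $v'=0$ a.e. on $\{v=1\}$.

The terms containing $c$ add up to $-c(t-1)y+c(t)\rho\Psi'(v)v$. This is nonpositive if $v\le0$. If $v>0$, then $y>\rho\Psi(v)\ge\max\{v,\rho\Psi'(v)v\}$. Hence $|x(t-1)|>|x(t)|$ and $c(t-1)\ge c(t)$, so the sum is again nonpositive. For $v\ge1$ the remaining terms are
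$$\gamma Z+\lambda\rho(a-k)y\le\gamma Z.$$
For $v<1$ we have $k=Ra$, and by (\ref{gam}) they are
$$\gamma Z+\gamma\rho(1-\nu)-\lambda a\rho(R\nu-1)y\le\gamma Z.$$
Thus $Z'\le\gamma Z$ wherever $Z>0$, so $Z$ cannot become positive.

Let $t_0$ be the last time before $T_0$ at which $|u|=\lambda$. By (\ref{growth}), $|u|\le\lambda e^\mu$ on $[t_0,(t_0+1)\wedge T_0]$. After $t_0+1$, $u(t-1)$ has the sign of $u(t)$ and modulus greater than $1$, so $|u|'\le\gamma L-a\le0$. Therefore $|u(T_0)|\le\lambda e^\mu<L$, a contradiction. \epf

The next theorem shows that no other rule is asymptotically better.

\begin{theorem}\label{T3}
For all sufficiently large $a$, the pair $(a,Ra)$ is expanding whenever $1\le R\le a^{1-2/a}e^{1+a}$. Consequently $\Lambda$ is finite, and
\begin{equation}\label{asym}
\Lambda(R)=\log R-\log\log R-1+O\Big(\frac{\log\log R}{\log R}\Big),\qquad R\to\infty.
\end{equation}
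The supremum of the numbers $a$ satisfying (\ref{suff}) has the same expansion.
\end{theorem}

\pf Since $m_n$ is nonincreasing in $b$, we may take $b=a^2e^{1+a-\kappa}$ with $\kappa=2a^{-1}\log a$. For a slow solution and $n\ge1$, define
$$v_n(s)=\max\{w_{n-1}(\e_{n-1}+s),\ w_n(s)/e\},\qquad V_n=\int_0^1\log v_n(s)\,ds.$$
By Lemma \ref{shape}, $|V_n-\log M_n|$ is bounded by a constant depending only on $b$. So it suffices to bound $V_{n+1}-V_n$ below by a positive constant depending only on $a$.

Write $w,\e,M$ for $w_n,\e_n,M_n$, and define $\delta\in(0,1)$ by $b\,\delta\,w(\delta)=M$. By (\ref{fall}),
\begin{equation}\label{kick}
w(1+u)\ge M(1-u/\delta),\qquad0\le u\le\delta\wedge\e.
\end{equation}
In particular $\delta\le\e$. Put $J=\int_\delta^{1+\delta}\log w$. We estimate $J-V_n$ and $V_{n+1}-J$ separately.

{\it Step 1: the difference $J-V_n$.} By (\ref{rise}), $v_n\le\max\{w'/a,\ w/e\}$ on $[0,1]$. Since $\log r\le r-1$ and $w'\ge0$, this gives $\log(v_n/w)\le w'/(aw)-1$. Hence
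$$\int_\delta^1\log\frac w{v_n}\ge1-\delta-\frac{\log(b\delta)}a.$$
On $[0,\delta]$ we have $v_n\le w'/a+w(\delta)$. Jensen's inequality and (\ref{kick}) yield
$$\int_0^\delta\log v_n\le\delta\log\Big[w(\delta)\Big(1+\frac1{a\delta}\Big)\Big],\qquad\int_1^{1+\delta}\log w\ge\delta(\log M-1).$$
Combining the three estimates, we obtain
$$J-V_n\ge\Gamma(\delta):=1-\frac{\log(b\delta)}a+\delta\Big[\log(b\delta)-2-\log\Big(1+\frac1{a\delta}\Big)\Big].$$
Substituting $\delta=u/a^2$ gives
$$a\Gamma=\kappa+u-1-\log u+\frac ua\Big[\log\frac{u^2}{u+a}-1-\kappa\Big].$$
Considering $u\ge1$ and $u\le1$ separately, we see that $u\log\frac{u^2}{u+a}\ge-u\log(2a)-1$. With $\nu=(\log(2a)+1+\kappa)/a$, it follows that
\begin{align}\label{Gam}
a\Gamma&\ge\kappa-\frac1a+\min_{u>0}\,[(1-\nu)u-1-\log u]\nonumber\\
&=\kappa-\frac1a+\log(1-\nu)=(1+o(1))\frac{\log a}a.
\end{align}
So $\inf\Gamma>0$ for large $a$. If $\delta>1/4$, the definition of $\Gamma$ even gives $\Gamma\ge a/5$ for large $a$.

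{\it Step 2: the difference $V_{n+1}-J$.} Recall that $v_{n+1}(s-\e)\ge w(s)$ on $[\e,1+\e]$. If $\e\le1/2$, we use this for $s\le1+\delta$ and obtain
$$V_{n+1}-J\ge\int_\delta^\e\log\frac{w_{n+1}(1+u-\e)}{e\,w(u)}\,du\ge0\qquad(a\ge2e),$$
because $w_{n+1}(1+u-\e)\ge a\int_\e^1w\ge aw(\e)/2$ by (\ref{rise}).

If $\e>1/2$, we use it on the whole interval, which gives
$$V_{n+1}-J\ge\int_\delta^\e\log\frac{w(1+u)}{w(u)}\,du.$$
For $u\le\e\wedge1$ the quotient is at least $a(\e\wedge1-u)$, by (\ref{fall}). For $1\le u\le\e$ it is at least $(\e-u)/(8b^2)$, by (\ref{tail}), and this range has length at most $1/a$. With $l=\e\wedge1-\delta$ we get, for large $a$,
$$V_{n+1}-J\ge\int_0^l\log(as)\,ds-\frac{1+\log(8ab^2)}a\ge\int_0^l\log(as)\,ds-3.$$
The right side is always at least $-4$. If $\delta\le1/4$, then $l\ge1/4$ and it is nonnegative for large $a$.

In all cases $V_{n+1}-V_n\ge\min\{\inf\Gamma,\ a/5-4\}>0$. This proves the first assertion.

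{\it Step 3: the expansion.} For large $R$, define $a_-$ and $a_+$ by
$$(1+a_-)(1+e^{1+a_-})=R=a_+^{1-2/a_+}e^{1+a_+}.$$
Theorems \ref{T2} and \ref{T1}(iii) give $\Lambda(R)\ge a_-$, and the first assertion gives $\Lambda(R)\le a_+$. Being nondecreasing, $\Lambda$ is finite for every $R$. Both $a_-$ and $a_+$ satisfy $\log R=a+1+\log a+O(a^{-1}\log a)$. Solving for $a$ gives (\ref{asym}). \epf

We finish by comparing adapted and deterministic volatilities. Put $\omega=\pi/2$. For a solution of (\ref{lin}), define
$$\zeta(t)=x(t)-\omega\int_{t-1}^te^{-i\omega(s+1-t)}x(s)\,ds.$$
Differentiation gives
\begin{equation}\label{zeta}
\zeta'(t)=i\omega\zeta(t)-(k(t)-\omega)x(t-1).
\end{equation}
The sign of the determinant $D$ in the next proof is an instance of the positivity of the second exterior power, due to Mallet-Paret and Nussbaum \cite[Theorem 4.1]{MPN}, who obtained lower bounds on multipliers for periodic coefficients. We include the short argument because our initial data are discontinuous.

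\begin{prop}\label{P1}
Let Assumption \ref{A} hold with $F=0$ and $h\not\equiv0$, and fix any $\eta$. There is a $P\in\cP$ under which $\langle B\rangle$ is deterministic and $E^P\int_0^\infty X^2(t)\,dt<\infty$ if and only if $\underline k\tau<\pi/2$. In particular, $\Lambda(1)=\pi/2$.
\end{prop}

\pf Under such a prior $k$ is deterministic. Let $\Phi(\cdot,s)$ be the solution of (\ref{lin}) on $[s,\infty)$ which equals $1$ at $s$ and $0$ before $s$. By variation of constants,
$$E^P\int_0^\infty X^2dt=\int_0^\infty(E^PX)^2dt+\int_0^\infty h^2(s)\int_s^\infty\Phi(t,s)^2dt\;d\langle B\rangle(s).$$
If $a<\pi/2$, this is finite for $k=a$.

Suppose that $a\ge\pi/2$ and that it is finite. Then there are $s_1<s_2<s_1+1$ such that $x_j=\Phi(\cdot,s_j)$ is square integrable for $j=1,2$. So is $x_j'$ on $(s_j,\infty)$, and hence $x_j(t)\to0$. For $s\le t\le s+1$ put
$$D(s,t)=x_1(s)x_2(t)-x_2(s)x_1(t).$$
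If $s<s_2$, then $D(s,t)\in\{0,1\}$. If $s\ge s_2$, then
$$D(s,t)=\int_s^tk(u)D(u-1,s)\,du.$$
Suppose that $D\ge0$ for $t\le t_0$, where $t_0\ge s_2$. By the last identity, the supremum of $D^-$ over $t\le t_0+1/(2b)$ is at most half of itself, and so is zero. Thus $D\ge0$ everywhere.

Let $\zeta_j$ correspond to $x_j$, and put $Q=\mathrm{Im}(\zeta_1\bar\zeta_2)$. Since $\zeta_2(s_2)=1$, we have $Q(s_2)=\mathrm{Im}\,\zeta_1(s_2)>0$. For $t>s_2$, (\ref{zeta}) gives
$$Q'(t)=\omega\,(k(t)-\omega)\int_{t-1}^t\sin(\omega(s+1-t))\,D(t-1,s)\,ds\ge0.$$
This contradicts $Q(t)\to0$. The last assertion follows from Theorem \ref{T1}(i) with $\underline\sigma=\bar\sigma$. \epf

\begin{prop}\label{P2}
We have $\Lambda(R)>\pi/2$ for every $R>1$.
\end{prop}

\pf Let $a=\omega$ and $b=R\omega$. For the constant gain $\omega$, the characteristic roots $\pm i\omega$ are simple and all others have negative real part \cite{HVL}. So under this gain $\zeta$ rotates with constant modulus, and
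$$x(t)=2\,\mathrm{Re}\,\frac{\zeta(t)}{1+i\omega}+o(1),\qquad t\to\infty.$$
At the times when $\arg\zeta=\pi/3$, we have $\mathrm{Re}\,\zeta=|\zeta|/2$ and
$$x(t-1)=\frac{\sqrt3-\omega}{1+\omega^2}\,|\zeta|+o(1),$$
where $\sqrt3>\omega$. By (\ref{zeta}), $(|\zeta|^2)'=-2(k-\omega)\,x(t-1)\,\mathrm{Re}\,\zeta$. Hence a pulse of gain $b$ of a fixed small length, started at a sufficiently late such time, reduces $|\zeta|$ by at least a fixed fraction and leaves it nonzero.

Start from $\sin\omega t$ and alternate long waits with these pulses. This gives a slow solution with $\inf_nM_n=0$. By Lemma \ref{transfer}, (S) holds for $F=0$. Multiply the gains in (S) by $1+\e$. For small $\e>0$, Lemma \ref{Gr} shows that still $\|x_T\|\le\frac12\|\phi\|$ for all $\phi$. By iteration we get a slow solution which tends to zero and has a gain in $[(1+\e)a,(1+\e)b]$. So this pair is not expanding, and $\Lambda(R)\ge(1+\e)\pi/2$. \epf

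\section{An Example for $G$-SDDEs}

\begin{expl}
{\rm Consider (\ref{ex}) with $\tau=2$, $\underline\sigma=1$ and $\bar\sigma=8$. Assumption \ref{A} holds with $F(x)=x^3$, $\alpha=0$, $\beta=1$ and $h(t)=\frac12e^{-t}$. Here $a=2$ and
$$R=64>3(1+e^3)=63.25\ldots$$
By Theorem \ref{T2}, for all initial data and all $p\ge2$,
$$\cE\int_0^\infty|X(t)|^pdt<\infty,\qquad\VV\Big(\lim_{t\to\infty}X(t)=0\Big)=1.$$

Now freeze the volatility at any $\sigma\in[1,8]$, and take $\eta(u)=2+\sin u$. This is the case $\underline\sigma=\bar\sigma=\sigma$, for which $a=2\sigma^2>\pi/2=\Lambda(1)$. By Theorem \ref{T1}(iii), $E\int_0^\infty|X(t)|^pdt=\infty$, and with positive probability $X(t)$ does not tend to zero. So when the delayed term multiplies $d\langle B\rangle$, the lower expectation cannot be computed from constant volatilities.

In the original example of \cite{FFMY} we have $\alpha=1$ and $\beta=0$, so $R=1$ and this effect is absent. There Theorem \ref{T1}(iii) shows that (\ref{concl}) fails for $\eta(u)=2+\sin u$ and every constant delay $\tau>\pi/2$. This agrees with the simulation reported in that paper for $\tau=2$.}
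\end{expl}

\section{Conclusion}

For equation (\ref{sdde}), stability under the lower expectation depends on the best adapted volatility. It extends beyond the classical bound $\underline k\tau<\pi/2$ as soon as the gain is uncertain, globally in the linear case and locally in the nonlinear case. The extension is only logarithmic in the ratio $R$ of the extreme gains, and for large $R$ an explicit rule attains it up to $o(1)$, even globally for the highly nonlinear equation.

We have not obtained a closed formula for $\Lambda(R)$, and we have not treated the critical case $\underline k\tau=\Lambda(R)$ or variable delays. For $F\ne0$, global stability remains open between the bound (\ref{suff}) and $\Lambda(R)$. By Theorem \ref{T3}, this range of $\underline k\tau$ has length $O(\log\log R/\log R)$ as $R\to\infty$.

\end{document}
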